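# Joint Identification, Transmission, and Sensing with a Remote Query: A Log-Squared Law for Noisy Observations of a Common State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals use state-dependent channels driven by the same i.i.d. state, and each has noiseless feedback of its own output only. One holds an identity and a transmission message, the other holds the queried identity, and both estimate the state. A receiver must decide whether the identities agree and, if so, decode the message. For Gaussian channels with a Gaussian state and peak-limited inputs, we show that the largest number of identities $N$ at blocklength $n$ satisfies $\log\log N\sim(\log n)^2/\log(1/\rho^2)$, where $\rho$ is the largest correlation between the two feedback signals. A strong converse holds for this rate, and we determine the capacity-distortion region in the new scale. For finite alphabets we prove the same growth up to a constant factor, provided that both terminals can signal, their outputs can be made dependent, and no part of the state is exactly distinguishable by both. The converse repeatedly rebuilds each encoder from samples of the other, until the identity is accessed only through a short random table.

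## I. Introduction

An identification code lets a receiver test whether the sender's identity equals a queried one. Ahlswede and Dueck showed that the number of identities can grow doubly exponentially in the blocklength [1], and Han and Verdú added a transmission message to this task [2]. Noiseless feedback turns the channel output into common randomness, so the output entropy determines the identification rate [3], [4]. With additive Gaussian noise this rate is infinite [5].

Integrated sensing and communication uses feedback to estimate the channel state [6]. It has been combined with identification for single-user channels [7], multiple-access channels [8], and noisy feedback [9]. Gholamian, Mross, Ferrara, Jorswieck, and Deppe [10] determined the identification-transmission-sensing (ITS) region for noiseless feedback. They list multiuser and Gaussian models as future work.

In these models, the party holding the query observes the channel output. We ask what happens when the query is held by a second sensing terminal, for example when an access point checks whether two devices store the same data. Without feedback, identification with both identities sent over a channel was studied in [11]. In our setting the terminals cannot hear each other, but they sense the same environment. The problem therefore isolates how much identification capability sensing alone provides.

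The underlying task is equality testing with simultaneous messages. With independent randomness and $n$-bit messages, $\log N=\Theta(n^2)$ [12]–[14]. Correlated observations without a common part yield no common randomness [15], [16]. Nevertheless, Bavarian, Gavinsky, and Ito showed that constant communication suffices if there are enough samples [17]; see also [18].

The closest result is due to Kundu and Lalonde [19]. Using $\rho$-correlated bits, they compare $k$-bit strings with $\rho^{-6q}2^{O(q)}$ bits of communication and $\rho^{-6q}2^{O(q)}k^{1/q}$ samples. They also show that constant communication requires polynomially many samples. Letting $q$ grow gives $\log\log N$ of order $(\log n)^2$, so the order of our lower bound is implicit in their work. We know of no earlier converse that excludes doubly exponential growth when the messages have length proportional to $n$, as they do over a channel.

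Our main contribution is such a converse, together with a code that attains it for peak-limited Gaussian channels with a Gaussian state. If $\gamma_1^2$ and $\gamma_2^2$ are the largest sensing signal-to-noise ratios, the optimal identity length is
$$
\log N=n^{(C_{\rm ID}+o(1))\log n},\qquad C_{\rm ID}=\frac1{\log(1+\gamma_1^{-2})+\log(1+\gamma_2^{-2})}.
$$
This length is attained without loss in transmission rate or sensing distortion. For finite alphabets, under the conditions of Theorem 2, we determine the same scale but not the constant.

The code uses random projections of a tensor product of the observations, in the spirit of the Gaussian protocol of [18] and of random Fourier features [20]. The converse can be viewed as a multilevel form of the sampling argument of Babai and Kimmel [14]. Each level uses the conditioning idea of [21], [22] and then compresses the samples back to the original message length, which keeps the cost per level fixed. An extremal prior on the identities completes the argument.

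Section II gives the model and the results, Section III the auxiliary lemmas, and Section IV the proofs of the theorems. Section V concludes.

## II. System Model and Main Results

The states $S_1,S_2,\ldots$ are i.i.d. with law $P_S$ and are unknown to all parties. At time $t$, terminal $i\in\{1,2\}$ sends $X_{i,t}$ and produces the output $Y_{i,t}\sim W_i(\cdot|X_{i,t},S_t)$. The two outputs are conditionally independent given the inputs and the state. The receiver observes both. We write $\log$ for the binary logarithm and consider two classes of channels.

A *Gaussian pair* has inputs $X_i\in[-a_i,a_i]$, with $a_i>0$, and outputs
$$
Y_i=X_i+g_i(X_i)S+Z_i .\tag{1}
$$
Here $S,Z_1,Z_2$ are independent standard normal variables, $g_i$ is Lipschitz, and $\gamma_i:=\max_x|g_i(x)|>0$. A linear $g_i$ models fading, and a constant $g_i$ models common interference.

A *finite pair* has finite alphabets and $P_S(s)>0$ for all $s$. We assume that each terminal can signal: for some fixed input of the other terminal, the law of $(Y_1,Y_2)$ depends on its own input.

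### A. Feedback

Terminal $i$ observes only its own past outputs. A deterministic strategy is a sequence of measurable maps with $X_{i,t}=f_t(Y_i^{t-1})$. A randomized strategy is a random choice of such a sequence. The two terminals randomize independently.

### B. Sensing

Terminal $i$ forms an estimate $\hat S_i^n=h_i(X_i^n,Y_i^n)$. The distortion function $d$ is the squared error for a Gaussian pair, and any finite nonnegative function for a finite pair. Let
$$
d_i^\star(x):=\min_h\mathbb E\big[d(S,h(Y_i))\mid X_i=x\big].
$$
For (1), $d_i^\star(x)=1/(1+g_i(x)^2)$.

For $D=(D_1,D_2)$, let $\mathcal P_D$ be the set of laws of $(X_1,X_2)$ with $\mathbb E\,d_i^\star(X_i)\le D_i$ for both $i$. With $S$ independent of the inputs, define
$$
C_{\rm T}(D):=\sup_{P\in\mathcal P_D}I(X_1;Y_1,Y_2|X_2).
$$
We assume throughout that $D_i>\min_xd_i^\star(x)$ for both $i$.

### C. Identification, Transmission, and Sensing

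Terminal 1 holds $(\alpha,m)\in[N]\times[M]$, and terminal 2 holds the query $\alpha'\in[N]$. The receiver knows neither identity.

**Definition 1.** An $(n,N,M,\lambda_1,\lambda_2,D)$ *remote-query ITS code* consists of randomized strategies $Q_1(\cdot|\alpha,m)$ and $Q_2(\cdot|\alpha')$, estimators $h_1,h_2$, and disjoint decoding sets $\mathcal D_m\subseteq\mathcal Y_1^n\times\mathcal Y_2^n$ with union $\mathcal D$. The output laws $P_{\alpha,m,\alpha'}$ must satisfy
$$
\frac1M\sum_mP_{\alpha,m,\alpha}(\mathcal D_m^c)\le\lambda_1,\qquad
\frac1M\sum_mP_{\alpha,m,\alpha'}(\mathcal D)\le\lambda_2
$$
for all $\alpha$ and all $\alpha'\ne\alpha$. In addition, $\frac1n\sum_t\mathbb E\,d(S_t,\hat S_{i,t})\le D_i$ for both $i$ and all $(\alpha,m,\alpha')$.

Let $N^\star(n,\lambda_1,\lambda_2)$ be the supremum of $N$ over all such codes, with $M$ and $D$ unrestricted.

**Definition 2.** A nonnegative pair $(R_{\rm ID},R_{\rm T})$ is *achievable* under the constraint $D$ if there are codes with vanishing error probabilities, distortions at most $D_i+o(1)$, and
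$$
\liminf_{n\to\infty}\frac{\log\log N_n}{(\log n)^2}\ge R_{\rm ID},\qquad
\liminf_{n\to\infty}\frac{\log M_n}{n}\ge R_{\rm T}.
$$
The set of achievable pairs is the *capacity-distortion region* $\mathcal C(D)$.

**Theorem 1.** *For a Gaussian pair, let*
$$
\rho:=\frac{\gamma_1\gamma_2}{\sqrt{(1+\gamma_1^2)(1+\gamma_2^2)}},\qquad C_{\rm ID}:=\frac1{\log(1/\rho^2)}.
$$
*Then*
$$
\mathcal C(D)=[0,C_{\rm ID}]\times[0,C_{\rm T}(D)].
$$
*Moreover, for all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,*
$$
\lim_{n\to\infty}\frac{\log\log N^\star(n,\lambda_1,\lambda_2)}{(\log n)^2}=C_{\rm ID}.
$$

For a finite pair, let $\rho$ be the largest correlation coefficient between a function of $Y_1$ and a function of $Y_2$, maximized over fixed inputs $(x_1,x_2)$. Call two states $s,s'$ *confusable for terminal $i$* if, for every input $x$, some $y$ satisfies $W_i(y|x,s)W_i(y|x,s')>0$. Join two states by an edge if they are confusable for at least one terminal. Let $J$ be the connected component containing $S$. In particular, $J$ is constant if one of the channels has only positive transition probabilities.

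**Theorem 2.** *Consider a finite pair, and let $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.*

*(a) Suppose that $J$ is constant and $\rho>0$. Then $\rho<1$. Put $\underline C:=1/\log(1/\rho^2)$. There is a finite $\overline C$, depending only on the pair, such that*
$$
\underline C-o(1)\le\frac{\log\log N^\star(n,\lambda_1,\lambda_2)}{(\log n)^2}\le\overline C+o(1)
$$
*and*
$$
[0,\underline C]\times[0,C_{\rm T}(D)]\subseteq\mathcal C(D)\subseteq[0,\overline C]\times[0,C_{\rm T}(D)].
$$

*(b) Suppose that $H(J)>0$ and that each terminal has an input whose output determines $J$. Then*
$$
\lim_{n\to\infty}\frac1n\log\log N^\star(n,\lambda_1,\lambda_2)=H(J).
$$

**Remark 1.** Let $Y_i=X_i\oplus S\oplus Z_i$, with $S$ a uniform bit and $Z_1,Z_2$ independent Bernoulli$(p)$ variables. For $p=0$, part (b) gives $\log\log N^\star\sim n$. For every $0<p<1/2$, part (a) applies with $\rho=(1-2p)^2$. Thus arbitrarily weak sensing noise destroys doubly exponential growth. Section IV-C shows that for this pair one can take
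$$
\overline C=\min\left\{2\underline C,\ \frac1{\log\big(1/\sin^2(\pi\rho/2)\big)}\right\}.\tag{2}
$$
Hence $\overline C/\underline C\le2$, and this ratio tends to one as $\rho\to0$.

## III. Auxiliary Lemmas

We first study the problem without channels. Let $(U,V)$ be a pair of random variables on standard Borel spaces.

An $(N,\ell,\lambda_1,\lambda_2)$ *tag scheme* has two stochastic encoders. They independently produce $\ell$-bit tags $A\sim e(\cdot|\alpha,U)$ and $B\sim e'(\cdot|\alpha',V)$. A test observes $(U,V,A,B)$. It must accept with probability at least $1-\lambda_1$ whenever $\alpha=\alpha'$, and with probability at most $\lambda_2$ whenever $\alpha\ne\alpha'$. The test is given $U$ and $V$ because our receiver sees both feedback signals.

We write $\|\cdot\|_{\rm TV}$ for total variation distance. By Pinsker's inequality, it is at most the square root of the relative entropy in bits.

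The first lemma supplies the identification part of the code.

**Lemma 1.** *Let $(U,V)$ consist of $qb$ i.i.d. pairs of real variables with mean zero, variance one, correlation $\rho\in(0,1)$, and fourth moments at most $m_4$. Put $\eta:=(1+m_4/(\rho^2b))^q-1$. For every $\ell\ge1$ and $\varepsilon>0$ there is a tag scheme, whose test uses only the tags, with*
$$
N=\left\lfloor\exp\frac{\varepsilon^2b^q}{8\ell}\right\rfloor,\qquad
\lambda_1,\lambda_2\le6\eta+\exp\left(-\frac{\ell\rho^{2q}}{2048}\right)+\varepsilon .
$$

*Proof.* Split $u\in\mathbb R^{qb}$ into blocks $u_1,\ldots,u_q\in\mathbb R^b$ and put
$$
\phi(u):=b^{-q/2}\,u_1\otimes\cdots\otimes u_q .
$$
Both $\phi(U)$ and $\phi(V)$ have second-moment matrix $b^{-q}I$.

Let $\sigma_1^2=\|\phi(U)\|^2$, $\sigma_2^2=\|\phi(V)\|^2$, and $c=\langle\phi(U),\phi(V)\rangle$. Each of $\sigma_1^2$, $\sigma_2^2$, and $c/\rho^q$ is a product of $q$ independent factors with mean one and variance at most $m_4/(\rho^2b)$. Each therefore has mean one and variance at most $\eta$. By Chebyshev's inequality, with probability at least $1-6\eta$,
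$$
\sigma_1^2\le2,\qquad\sigma_2^2\le2,\qquad c\ge\rho^q/2.\tag{3}
$$

Draw independent standard normal vectors $w_{\alpha,j}\in\mathbb R^{b^q}$ for $\alpha\in[N]$ and $j\in[\ell]$. The tags consist of independent signs $A_j,B_j\in\{\pm1\}$ with respective means
$$
\sin\langle w_{\alpha,j},\phi(U)\rangle,\qquad\sin\langle w_{\alpha',j},\phi(V)\rangle .
$$
The test accepts if $\frac1\ell\sum_jA_jB_j\ge\rho^q/32$.

Condition on $(U,V)$ and average over the vectors $w$. The products $A_jB_j$ are then i.i.d. Their mean is zero if $\alpha\ne\alpha'$. If $\alpha=\alpha'$, the identity $2\sin x\sin y=\cos(x-y)-\cos(x+y)$ shows that their mean is
$$
\exp\big(-(\sigma_1^2+\sigma_2^2)/2\big)\sinh c .
$$
Under (3), this is at least $\rho^q/16$. By Hoeffding's inequality, the error probability of each pair $(\alpha,\alpha')$, averaged over $w$, is at most $6\eta+\exp(-\ell\rho^{2q}/2048)$.

Now regard this error probability as a function of $w$. Replacing $w$ by $w+\Delta$ changes it by at most
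$$
\frac12\sum_j\Big(\mathbb E|\langle\Delta_{\alpha,j},\phi(U)\rangle|+\mathbb E|\langle\Delta_{\alpha',j},\phi(V)\rangle|\Big)\le\sqrt{\ell/b^q}\;\|\Delta\| .
$$
A $\kappa$-Lipschitz function of a standard normal vector exceeds its mean by $\varepsilon$ with probability at most $\exp(-\varepsilon^2/(2\kappa^2))$ [23, Thm. 5.6]. Since $N^2\exp(-\varepsilon^2b^q/(2\ell))<1$, some choice of $w$ works for all pairs. ∎

We turn to the converse. Fix a prior $\pi$ on $[N]$. Let $\mu(e,e')$ be the law of $(U,V,A,B)$ when both encoders use the same identity $\alpha\sim\pi$. Let $\nu(e,e')$ be this law when the two identities are drawn independently from $\pi$.

The next lemma replaces one encoder by an encoder that accesses the identity only by running the other one.

**Lemma 2.** *For every $K\ge1$ there is an $\ell$-bit encoder $\tilde e$ of the following form. Given $(\alpha,u)$, it draws $V_1,\ldots,V_K$ independently from $P_{V|U=u}$ and draws $B_j\sim e'(\cdot|\alpha,V_j)$. It then applies to $(u,V^K,B^K)$ a stochastic map that does not depend on $\alpha$. This encoder satisfies*
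$$
\nu(\tilde e,e')=\nu(e,e'),\qquad\|\mu(\tilde e,e')-\mu(e,e')\|_{\rm TV}\le\sqrt{\ell/K}.
$$
*The same holds with the two sides interchanged.*

*Proof.* Draw $\alpha\sim\pi$, $U\sim P_U$, and $A\sim e(\cdot|\alpha,U)$. Draw $E_j=(V_j,B_j)$ as in the statement, independently of $A$ given $(\alpha,U)$. By the chain rule,
$$
\sum_{k=0}^{K-1}I(A;E_{k+1}|U,E^k)\le H(A)\le\ell .
$$
Choose $k$ whose term is at most $\ell/K$. Let $\tilde e$ output a sample $\tilde A$ from $P_{A|U,E^k}$.

The chosen term is the relative entropy between the laws of $(U,E^{k+1},A)$ and $(U,E^{k+1},\tilde A)$. After $E^k$ is discarded, these laws become $\mu(e,e')$ and $\mu(\tilde e,e')$. Pinsker's inequality gives the stated bound.

The law $\nu(e,e')$ depends on $e$ only through the law of $(U,A)$. This equals the law of $(U,\tilde A)$. ∎

Iterating Lemma 2 produces a tree. For even $r\ge2$, the *$(K,r)$-tree* of $(U,V)$ is a complete $K$-ary tree of depth $r$ with a random value $\omega_v$ at each node $v$. The root has value $U$. Given the value of a node, its children are drawn independently, from $P_{V|U}$ if the node has even depth and from $P_{U|V}$ otherwise. The leaf values thus lie in the alphabet of $U$.

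An *$\varepsilon$-list of size $L$* is a random sequence $\mathcal L=(z_1,\ldots,z_L)$, defined jointly with the tree, that has two properties:

- $\mathcal L$ is independent of the root value.
- With probability at least $1-\varepsilon$, the $K^r$ leaf values occur in $\mathcal L$ at distinct positions.

**Lemma 3.** *Consider an $(N,\ell,\lambda_1,\lambda_2)$ tag scheme with $\varepsilon:=(1-\lambda_1-\lambda_2)/5>0$. Let $r\ge2$ be even and $K\ge\ell r^2/\varepsilon^2$. If the $(K,r)$-tree has an $\varepsilon$-list of size $L$, then*
$$
\log N\le2\ell^2L/\varepsilon^3 .
$$

*Proof.* *Step 1: the prior.* Let $\mathcal L$ be independent of the identity $\alpha$. Form a table $\Theta=(\Theta_1,\ldots,\Theta_L)$ by drawing $\Theta_j\sim e(\cdot|\alpha,z_j)$ independently. For a prior $\pi$ of $\alpha$, put
$$
\Phi(\pi):=H(\pi)-\frac{\ell}{\varepsilon^2}H_\pi(\Theta|\mathcal L).
$$
This function is continuous on the simplex. From now on, let $\pi$ be a maximizer. Since $0\le H(\Theta|\mathcal L)\le\ell L$ under every prior, comparison with the uniform prior gives
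$$
H(\pi)\ge\log N-\ell^2L/\varepsilon^2.\tag{4}
$$

Let $O$ be any random variable that is conditionally independent of $(\mathcal L,\Theta)$ given $\alpha$. Conditioning on $O=o$ only replaces $\pi$ by the posterior $\pi_o$. Averaging the inequality $\Phi(\pi_o)\le\Phi(\pi)$ over $o$ gives
$$
I(O;\mathcal L,\Theta)=I(O;\Theta|\mathcal L)\le\frac{\varepsilon^2}{\ell}\,I(O;\alpha).\tag{5}
$$
The channel from $\alpha$ to $O$ is arbitrary here, so it may depend on $\pi$.

*Step 2: rebuilding the encoders.* Put $e_{-1}=e'$ and $e_0=e$. For $j=1,\ldots,r$, use Lemma 2 to replace $e_{j-2}$ by an encoder $e_j$ built from $K$ runs of $e_{j-1}$. Every encoder outputs $\ell$ bits, so each replacement changes $\mu$ by at most $\sqrt{\ell/K}\le\varepsilon/r$. Hence
$$
\nu(e_r,e_{r-1})=\nu(e,e'),\qquad\|\mu(e_r,e_{r-1})-\mu(e,e')\|_{\rm TV}\le\varepsilon.\tag{6}
$$
By induction, $e_r$ operates as follows. It generates the $(K,r)$-tree below its observation and independently draws a tag from $e(\cdot|\alpha,\omega_v)$ at each leaf. It then applies a stochastic map, not depending on $\alpha$, to the tree and these tags.

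*Step 3: using the table.* Define a stochastic map $\Psi(U,\mathcal L,\Theta)$ as follows. Draw the tree from its conditional law given the root $U$ and the list $\mathcal L$. If the leaves occur at distinct positions of $\mathcal L$, choose the first such assignment, read their tags from $\Theta$, and finish as $e_r$ does. Otherwise output a fixed tag.

The positions are chosen without looking at $\Theta$, so the tags read have the correct conditional joint law. Thus, if $\Theta$ is generated with a given identity, $\Psi$ can be coupled to agree with $e_r$ for that identity with probability at least $1-\varepsilon$.

Draw $(U,V)$ independently of $(\alpha,\mathcal L,\Theta)$. Let $B\sim e_{r-1}(\cdot|\alpha,V)$ and $O=(U,V,B)$. Then $I(O;\alpha)\le H(B)\le\ell$. By (5), the joint law of $O$ and $(\mathcal L,\Theta)$ is within $\varepsilon$ of the product of their laws. The product law describes a table generated with an independent identity drawn from $\pi$.

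Apply $\Psi$ under both laws. The resulting law of $(U,V,\Psi,B)$ is within $\varepsilon$ of $\mu(e_r,e_{r-1})$ in the first case, and within $\varepsilon$ of $\nu(e_r,e_{r-1})$ in the second. Together with (6), this gives
$$
\|\mu(e,e')-\nu(e,e')\|_{\rm TV}\le4\varepsilon.\tag{7}
$$

*Step 4: the size bound.* The test accepts with probability at least $1-\lambda_1$ under $\mu(e,e')$. Under $\nu(e,e')$ it accepts with probability at most $\lambda_2+\sum_\alpha\pi(\alpha)^2$. By (7),
$$
\max_\alpha\pi(\alpha)\ge1-\lambda_1-\lambda_2-4\varepsilon=\varepsilon .
$$
Therefore $H(\pi)\le1+(1-\varepsilon)\log N$. Combining this with (4) gives $\varepsilon\log N\le1+\ell^2L/\varepsilon^2$, which implies the claim. ∎

It remains to construct short lists. For Gaussian observations we use rejection sampling from a fixed set of candidates, as in channel simulation [24].

**Lemma 4.** *Let $(U,V)$ consist of $n$ i.i.d. pairs of jointly Gaussian standard variables with correlation $\rho\in(0,1)$. Let $\varepsilon\in(0,1)$, and let $r\ge2$ be even with $n\rho^{2r}\le\varepsilon(1-\rho^2)/2$. Put $s:=\ln(4K^r/\varepsilon)$ and $\Gamma:=\exp(\frac12+\sqrt{2s})$. Then the $(K,r)$-tree has an $\varepsilon$-list of size $K^r\lceil2s\Gamma\rceil$.*

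*Proof.* Put $\sigma=\sqrt{1-\rho^2}$. The value of a non-root node $v$ is $\rho$ times that of its parent plus $\sigma\xi_v$, where the $\xi_v\sim\mathcal N(0,I_n)$ are independent. A leaf therefore has value
$$
\omega_v=c_v+\sigma(\theta+\xi_v),\qquad\theta:=\rho^rU/\sigma,
$$
where $c_v$ depends only on the noise at internal nodes.

For each leaf, draw $\lceil2s\Gamma\rceil$ independent candidates $\zeta_{v,j}\sim\mathcal N(0,I_n)$. Let $\mathcal L$ consist of all points $c_v+\sigma\zeta_{v,j}$. This list is independent of $U$. We now generate the vectors $\theta+\xi_v$ jointly with the candidates.

By Markov's inequality, $\|\theta\|>1$ has probability at most $\varepsilon/2$. In that case, draw these vectors afresh. Suppose now that $\|\theta\|\le1$, and let
$$
\Lambda(\zeta):=\exp\big(\langle\theta,\zeta\rangle-\|\theta\|^2/2\big)
$$
be the density of $\mathcal N(\theta,I_n)$ with respect to $\mathcal N(0,I_n)$. Under $\mathcal N(\theta,I_n)$, the variable $\ln\Lambda$ is normal with mean at most $1/2$ and variance at most one. The event $\{\Lambda>\Gamma\}$ thus has probability $p\le\exp(-s)\le1/2$.

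Treat the leaves independently as follows. With probability $p$, draw $\theta+\xi_v$ afresh from $\mathcal N(\theta,I_n)$ conditioned on $\Lambda>\Gamma$. Otherwise scan the candidates of $v$, accept each with probability $\Lambda\mathbf 1\{\Lambda\le\Gamma\}/\Gamma$, and use the first accepted one. It has law $\mathcal N(\theta,I_n)$ conditioned on $\Lambda\le\Gamma$. If none is accepted, draw afresh from this conditional law.

The resulting tree has exactly the required distribution. Each candidate is accepted with probability $(1-p)/\Gamma\ge1/(2\Gamma)$. Hence a given leaf needs a fresh draw with probability at most $2\exp(-s)=\varepsilon/(2K^r)$. A union bound over the leaves completes the proof. ∎

For finite observations we use coalescing random maps [25]. The *common part* of a finite pair of random variables is the connected component containing it in the bipartite graph of its support [15].

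**Lemma 5.** *Let $(U,V)$ consist of $n$ i.i.d. copies of a pair on finite alphabets $\mathcal U\times\mathcal V$ with common part $J$. There are $c<\infty$ and $\tau\in(0,1)$, depending only on the law of the pair, with the following property. If $r\ge2$ is even, $cn\tau^r\le1$, and $\Pr\{J^n\in\mathcal T\}\ge1-\varepsilon/2$, then the $(K,r)$-tree has an $\varepsilon$-list of size*
$$
L=\big\lceil2\exp(|\mathcal U|)K^r|\mathcal T|/\varepsilon\big\rceil .
$$

*Proof.* Delete symbols of probability zero. For every edge of the tree and every coordinate, independently draw a random map from the parent's alphabet to the child's alphabet. Its values at different arguments are independent and have the prescribed conditional laws. Applying these maps to the root generates the tree.

Fix a leaf $v$ and a coordinate, and compose the $r$ maps on the path to $v$. Two trajectories starting in the same component move independently until they meet, and stay together afterwards. On each component, the two-step chain is irreducible and has positive holding probabilities. The meeting time therefore has a geometric tail. By a union bound over starting points, the composed map is nonconstant on some component with probability at most $c\tau^r$.

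Let $k_v$ be the number of coordinates where this happens. As the root ranges over all sequences with $J^n\in\mathcal T$, the leaf $v$ takes at most $|\mathcal T||\mathcal U|^{k_v}$ values. Moreover,
$$
\mathbb E\,|\mathcal U|^{k_v}\le(1+|\mathcal U|c\tau^r)^n\le\exp(|\mathcal U|).
$$
List these values separately for each leaf, and pad or truncate the result to length $L$. The list depends only on the maps. By Markov's inequality, truncation occurs with probability at most $\varepsilon/2$. The event $J^n\notin\mathcal T$ contributes at most another $\varepsilon/2$. ∎

These lemmas give the tradeoff between the number of samples and the tag length.

**Proposition 1.** *Fix $\beta>0$ and $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. Let $N_n$ be the largest size of a tag scheme for $n$ i.i.d. pairs with $\ell=n^{\beta+o(1)}$.*

*(a) For jointly Gaussian variables with correlation $\rho\in(0,1)$,*
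$$
\frac{\log\log N_n}{(\log n)^2}\to\frac{\beta}{\log(1/\rho^2)}.
$$

*(b) For finite variables with constant common part and maximal correlation $\rho\in(0,1)$, and with $\tau$ from Lemma 5,*
$$
\frac{\beta-o(1)}{\log(1/\rho^2)}\le\frac{\log\log N_n}{(\log n)^2}\le\frac{\beta+o(1)}{\log(1/\tau)}.
$$

*(c) For finite variables with common part $J$, $\log\log N_n\le nH(J)+o(n)$.*

*The lower bounds are attained with vanishing errors and with a test that uses only the tags.*

*Proof.* For the lower bounds, apply Lemma 1 to the standardized observations in (a), and to standardized functions attaining the maximal correlation in (b). Choose
$$
q=\left\lfloor\frac{\log(\ell/\log n)}{\log(1/\rho^2)}\right\rfloor,\qquad b=\lfloor n/q\rfloor,\qquad\varepsilon=\frac1{\log n}.
$$
Then $\eta\to0$ and $\ell\rho^{2q}\ge\log n$, so both errors vanish. Also $\log\log N=q\log b-O(\log n)$, which gives the stated rate.

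For the upper bounds, apply Lemma 3 with $K=\lceil\ell r^2/\varepsilon^2\rceil$ and the least even $r$ allowed by Lemma 4 or Lemma 5. Since $r=O(\log n)$, we have $\log K=(\beta+o(1))\log n$. In the Gaussian case,
$$
r=\frac{\log n}{\log(1/\rho^2)}+O(1),\qquad\log\log N_n\le r\log K+O(\log n),
$$
because $s=O((\log n)^2)$ in Lemma 4. In the finite case,
$$
r=\frac{\log n}{\log(1/\tau)}+O(1),\qquad\log\log N_n\le r\log K+\log|\mathcal T|+O(\log n).
$$
Take $|\mathcal T|=1$ in (b), and a typical set with $\log|\mathcal T|\le nH(J)+o(n)$ in (c). ∎

**Remark 2.** Part (a) also applies to the standard simultaneous-message model. The least $n$ for which $n$ Gaussian samples and $n$-bit messages suffice to test equality of $k$-bit strings is
$$
n=2^{(1+o(1))\sqrt{\log(1/\rho^2)\,\log k}}.
$$

## IV. Proofs of Theorems 1 and 2

### A. Code Construction

We treat Theorem 1 and Theorem 2(a) together. The claim $\rho<1$ in Theorem 2(a) is checked in Section IV-C. Put
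$$
k=\lfloor n/\log n\rfloor,\qquad\ell=\lfloor n/(\log n)^2\rfloor,\qquad n'=n-3k.
$$
Fix $P\in\mathcal P_D$ and $0\le R_{\rm T}<I(X_1;Y_1,Y_2|X_2)$. If this mutual information is zero, take $M=1$.

*Phase I (probing).* For $k$ channel uses, the terminals send fixed inputs $x_1^\star,x_2^\star$ attaining $\rho$. For a Gaussian pair, choose $|g_i(x_i^\star)|=\gamma_i$. The variables
$$
\operatorname{sgn}\big(g_i(x_i^\star)\big)\,\frac{Y_{i,t}-x_i^\star}{\sqrt{1+\gamma_i^2}},\qquad i=1,2,
$$
are then jointly Gaussian and standard, with correlation $\rho$. From its feedback and its identity, each terminal computes an $\ell$-bit tag using the scheme of Proposition 1. Here $\ell=k^{1+o(1)}$.

*Phase II (tags).* The terminals send their tags in turn, using $k$ channel uses each, while the other terminal holds a suitable fixed input. Both resulting channels to $(Y_1,Y_2)$ have positive capacity. Since $\ell/k\to0$, the probability $\epsilon_n^{\rm tag}$ of decoding either tag incorrectly can be made to vanish uniformly over the tags.

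*Phase III (transmission).* Draw a word $x_2^{n'}$ i.i.d. from $P_{X_2}$. Given this word, draw the codewords $x_1^{n'}(m)$ independently and memorylessly from $P_{X_1|X_2}$. The usual random coding argument with expurgation gives a code of rate $R_{\rm T}$ with error probability $\epsilon_n^{\rm T}\to0$, in which every word of terminal $i$ satisfies
$$
\frac1{n'}\sum_td_i^\star(x_{i,t})\le D_i+o(1).\tag{8}
$$

*Decoding.* The receiver decodes the two tags and applies the test. If the test accepts, it outputs the message decoded in Phase III.

### B. Achievability

*Error probabilities.* Let $\epsilon_n\to0$ bound both errors of the tag scheme. Then
$$
\lambda_{1,n}\le\epsilon_n+\epsilon_n^{\rm tag}+\epsilon_n^{\rm T},\qquad\lambda_{2,n}\le\epsilon_n+\epsilon_n^{\rm tag}.
$$

*Sensing distortion.* The state $S_t$ is independent of $X_{i,t}$, so the optimal symbolwise estimator has distortion $\mathbb E\,d_i^\star(X_{i,t})$. The functions $d_i^\star$ are bounded, and Phases I and II have length $o(n)$. By (8), the block distortion is at most $D_i+o(1)$.

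*Rates.* Since $\log k\sim\log n$, Proposition 1 gives the identification rate $1/\log(1/\rho^2)$. Since $n'\sim n$, the transmission rate is $R_{\rm T}$. A diagonal argument over $P$ and $R_{\rm T}$ reaches $C_{\rm T}(D)$.

*The lower bound in Theorem 2(b).* We use the construction of [3]. With $n_0=n-2\lceil\sqrt n\rceil$ probes, both terminals learn $J^{n_0}$. Fix $\delta,\varepsilon>0$. The set $\mathcal T$ of sequences of probability at most $2^{-n_0(H(J)-\delta)}$ has probability tending to one.

Assign an independent uniform tag from $[\lceil1/\varepsilon\rceil]$ to each pair $(\alpha,j^{n_0})$. For two distinct identities, consider the probability mass of the sequences in $\mathcal T$ on which their tags agree. By Hoeffding's inequality, it exceeds $2\varepsilon$ with probability at most $\exp(-2\varepsilon^22^{n_0(H(J)-\delta)})$. A union bound therefore permits
$$
N=\big\lfloor\exp\big(\varepsilon^22^{n_0(H(J)-\delta)}\big)\big\rfloor .
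$$
The terminals send their tags in the remaining channel uses, and the receiver accepts if they agree. The errors are $o(1)$ and at most $2\varepsilon+o(1)$. Choose $2\varepsilon<\lambda_2$ and let $\delta\downarrow0$.

### C. Converse Proof

*Transmission rate.* Fix $\alpha=\alpha'$ and let $m$ be uniform. Write $Y_t=(Y_{1,t},Y_{2,t})$, and let $F$ be the strategy drawn by terminal 2. It is independent of $m$, and $X_{2,t}$ is a function of $(F,Y^{t-1})$. By Fano's inequality and memorylessness,
$$
(1-\lambda_1)\log M-1\le\sum_tI(m;Y_t|Y^{t-1},F)\le\sum_tI(X_{1,t};Y_t|X_{2,t}).
$$
The function $I(X_1;Y|X_2)$ is concave in the joint input law. The last sum is thus at most $n$ times its value at the time-averaged law $\bar P$.

Each terminal on its own faces a single-user channel with feedback. As in [10, Lemma 1], the posterior of $S_t$ given $(X_i^n,Y_i^n)$ depends only on $(X_{i,t},Y_{i,t})$. The distortion of terminal $i$ is therefore at least $\mathbb E_{\bar P}\,d_i^\star(X_i)$, so $\bar P\in\mathcal P_{D+o(1)}$. The function $C_{\rm T}$ is finite and concave, hence continuous at the interior point $D$. It follows that $R_{\rm T}\le C_{\rm T}(D)$.

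For the identification bounds, we treat the uniform message $m$ as private randomness of terminal 1. The set $\mathcal D$ is then a test of $\alpha=\alpha'$ with errors at most $\lambda_1$ and $\lambda_2$. We convert this test into a tag scheme.

*Identification rate for Gaussian pairs.* Round every input of every strategy to a grid of $O(n)$ points in $[-a_i,a_i]$, with rounding error at most $1/n$. Let $\kappa$ be a Lipschitz constant of $g_1$ and $g_2$. For fixed deterministic strategies, the chain rule bounds the relative entropy between the original and modified laws of $(S^n,Y_1^n,Y_2^n)$ by
$$
\sum_{t=1}^n\sum_{i=1}^2\frac{1+\kappa^2}{2n^2}=\frac{1+\kappa^2}{n}\quad\text{nats}.
$$
Both error probabilities thus change by $o(1)$, uniformly over the identities. For large $n$ they are bounded by fixed numbers with sum below one.

Let $G_{i,t}=\gamma_iS_t+Z_{i,t}$, and let $Z'_{i,t}$ be further independent standard normal variables. On input $x$, the output of terminal $i$ can be generated as
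$$
Y_{i,t}=x+\frac{g_i(x)}{\gamma_i}\,G_{i,t}+\sqrt{1-\frac{g_i(x)^2}{\gamma_i^2}}\;Z'_{i,t}.\tag{9}
$$
Indeed, given the past, the current inputs, and $S_t$, the two outputs in (9) are independent and have the laws prescribed by (1).

Now let $(U,V)$ consist of $3n$ i.i.d. standard Gaussian pairs with correlation $\rho$. After scaling, the first $n$ pairs have the law of $(G_1^n,G_2^n)$. Terminal 1 takes its variables $Z'_{1,t}$ from the second block of $U$. Terminal 2 takes its variables $Z'_{2,t}$ from the third block of $V$.

Each terminal can thus run its feedback strategy using only its own observation. Its tag is the resulting rounded input sequence, which has $O(n\log n)$ bits. From $(U,V)$ and the tags, the test recovers both output sequences by (9) and checks membership in $\mathcal D$. Proposition 1(a), with $\beta=1$, gives
$$
\log\log N\le\frac{(1+o(1))(\log n)^2}{\log(1/\rho^2)}.
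$$
This completes the proof of Theorem 1.

*Identification rate for finite pairs.* Given $S_t$, draw independent outputs $Y_{i,t}(x)\sim W_i(\cdot|x,S_t)$ for all $i$ and $x$. Put
$$
U_t=(Y_{1,t}(x))_{x\in\mathcal X_1},\qquad V_t=(Y_{2,t}(x))_{x\in\mathcal X_2}.
$$
Each terminal runs its strategy by reading the entry indexed by its current input, and uses its output sequence as its tag. Since the inputs are chosen causally, this reproduces the joint law of the outputs. The tags have $O(n)$ bits.

We claim that the common part of $(U_t,V_t)$ is the component $J$ of $S_t$. Two states are compatible with a common value of $U_t$ exactly when they are confusable for terminal 1, and likewise for $V_t$ and terminal 2. Hence each of $U_t$ and $V_t$ determines $J$. Conversely, all values compatible with one state lie in one component of the support graph, and confusable states give the same component. This proves the claim.

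If $J$ is constant, no two outputs $Y_{1,t}(x_1)$ and $Y_{2,t}(x_2)$ have a nonconstant common function. As the alphabets are finite, this gives $\rho<1$. Proposition 1(b) then yields the upper bound in Theorem 2(a), with $\overline C=1/\log(1/\tau)$. Proposition 1(c) yields the upper bound in Theorem 2(b). This completes the proof of Theorem 2. ∎

*Proof of (2).* In Remark 1, the outputs can be generated from $U_t=S_t\oplus Z_{1,t}$ and $V_t=S_t\oplus Z_{2,t}$, which are uniform bits with correlation $\rho$. In the proof of Lemma 5, use instead the random map that is the identity with probability $\rho$ and a uniformly chosen constant otherwise. A composition of $r$ such maps is nonconstant with probability $\rho^r$. Thus $\tau=\rho$, which gives the first bound.

These bits also have the law of the signs of two standard Gaussian variables with correlation $\sin(\pi\rho/2)$. Proposition 1(a) gives the second bound. ∎

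## V. Conclusion and Future Work

When the query is held by a second terminal, noisy observations of a common state lead to a growth law different from that of [10]. For peak-limited Gaussian pairs, the optimal identity length is $n^{(C_{\rm ID}+o(1))\log n}$ bits. The constant depends only on the two sensing signal-to-noise ratios, and identification costs nothing in transmission rate or distortion. Finite pairs have the same scale under the conditions of Theorem 2(a). Under those of Theorem 2(b), only the exactly shared part of the state contributes to the doubly exponential rate.

The constant for finite alphabets remains undetermined, and we conjecture that it equals $\underline C$. Also open are finite pairs in which $J$ is nonconstant but some terminal has no single input that reveals it, fading channels under an average power constraint, and models in which both terminals send transmission messages.

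## References

[1] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[2] T. S. Han and S. Verdú, "New results in the theory of identification via channels," *IEEE Trans. Inf. Theory*, vol. 38, no. 1, 1992.

[3] R. Ahlswede and G. Dueck, "Identification in the presence of feedback: A discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, 1989.

[4] S. Venkatesan and V. Anantharam, "Identification plus transmission over channels with perfect feedback," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, 1998.

[5] M. Wiese, W. Labidi, C. Deppe, and H. Boche, "Identification over additive noise channels in the presence of feedback," arXiv:2102.01198.

[6] M. Ahmadipour, M. Kobayashi, M. Wigger, and G. Caire, "An information-theoretic approach to joint sensing and communication," arXiv:2107.14264.

[7] W. Labidi, Y. Zhao, C. Deppe, and H. Boche, "Joint identification and sensing for discrete memoryless channels," arXiv:2305.06627.

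[8] Y. Zhao, W. Labidi, H. Boche, E. Jorswieck, and C. Deppe, "An achievable rate-distortion region of joint identification and sensing for multiple access channels," arXiv:2408.10912.

[9] Y. Zhao, H. Boche, and C. Deppe, "Joint identification and sensing with noisy feedback: A task-oriented communication framework for 6G," arXiv:2603.29649.

[10] V. Gholamian, M. A. Mross, R. Ferrara, E. A. Jorswieck, and C. Deppe, "Joint identification, transmission, and sensing over state-dependent channels with noiseless feedback," arXiv:2610.19784.

[11] J. Rosenberger, H. Boche, J. A. Cabrera, and C. Deppe, "Function computation and identification over locally homomorphic multiple-access channels," arXiv:2404.14390.

[12] A. Ambainis, "Communication complexity in a 3-computer model," *Algorithmica*, vol. 16, 1996.

[13] I. Newman and M. Szegedy, "Public vs. private coin flips in one round communication games," in *Proc. STOC*, 1996.

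[14] L. Babai and P. G. Kimmel, "Randomized simultaneous messages: Solution of a problem of Yao in communication complexity," in *Proc. IEEE Conf. Comput. Complexity*, 1997.

[15] P. Gács and J. Körner, "Common information is far less than mutual information," *Probl. Control Inf. Theory*, vol. 2, 1973.

[16] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, 1975.

[17] M. Bavarian, D. Gavinsky, and T. Ito, "On the role of shared randomness in simultaneous communication," in *Proc. ICALP*, 2014; arXiv:1508.06395.

[18] C. L. Canonne, V. Guruswami, R. Meka, and M. Sudan, "Communication with imperfectly shared randomness," in *Proc. ITCS*, 2015; arXiv:1411.3603.

[19] S. Kundu and O. Lalonde, "Non-local games and communication complexity with noisy entanglement," arXiv:2609.05122.

[20] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," in *Proc. NIPS*, 2007.

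[21] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, no. 4, 2008.

[22] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. SODA*, 2012.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[24] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, 2010.

[25] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Struct. Algorithms*, vol. 9, 1996.
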